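\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{procedure}{Procedure}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pth}{\pi_{\rm th}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Conformal Data Contamination Tests with Finite-Sample\\
False Discovery Rate Control for General Combination Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before acquiring data from external agents, a data owner can test on a small sample whether each agent's fraction of outliers exceeds a threshold. The conformal data contamination tests of \citet{Vejling} do this without distributional assumptions. However, the tests share one calibration set, and at a positive threshold, control of the false discovery rate (FDR) was known only for the Storey statistic. For every statistic that sums a nondecreasing function of the conformal p-values, we construct a valid contamination p-value for which the Benjamini--Hochberg procedure controls the FDR. The guarantee holds for all sample sizes, all thresholds, and any number of agents. Against local alternatives, the new p-values agree with the existing Storey, Quantile, Fisher, and Sum p-values up to a factor $1+o(1)$, down to the level $\exp(-n^{1/8})$, where $n$ is the calibration size. It follows that the existing p-values control the FDR asymptotically at level $\alpha$ for up to $\alpha\exp(n^{1/8})$ agents. We also disprove the conjecture that the existing Quantile, Fisher, and Sum p-values are positively regression dependent. With exponentially many agents, the FDR of the Quantile test can exceed a constant times $\alpha\sqrt{\log(1/\alpha)}$.
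\end{abstract}

\section{Introduction}\label{sec:intro}
A learner with little local data may buy more from other parties, but for a personalized task the purchase is most useful when the new data resemble the local data. A hospital, for example, may want images taken under conditions like its own. It is natural to inspect a small sample from each seller and to exclude those with too many outliers. With many sellers, the rate of wrong exclusions has to be controlled.

\medskip\noindent\textbf{Data contamination model:}
The local agent holds data from an unknown distribution $P_0$. Each of $K$ other agents supplies a test sample from $(1-\pi_k)P_0+\pi_kP_k$, where the outlier distribution $P_k$ and the contamination factor $\pi_k$ are unknown. For a threshold $\pth\in[0,1)$, the null hypotheses are $H_0^k:\pi_k\le\pth$.

\medskip\noindent\textbf{Existing tests and challenges:}
\citet{Vejling} introduced four p-values for $H_0^k$, each of which combines the conformal p-values of agent $k$. Their Storey and Quantile p-values are valid in finite samples (their Theorem~4.1), and their Fisher and Sum p-values are valid asymptotically (Theorem~4.3). For the Storey p-values they establish positive regression dependence on a subset (PRDS), so that the Benjamini--Hochberg (BH) procedure controls the false discovery rate (Theorem~4.5). They conjecture that PRDS also holds for the other three (Remark~4.6).

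Going beyond the Storey statistic meets two difficulties. First, that statistic uses a single calibration order statistic, whereas the others use all of them. Second, when $\pth>0$, a null test sample is not exchangeable with the calibration set. A small p-value may then come from high calibration scores, which affect all agents, or from a large number of outliers, which affects only one. We will see that the second difficulty makes the conjecture false.

\medskip\noindent\textbf{Main Contributions:}
\begin{itemize}
\item For every nondecreasing combination function, we give an explicit p-value with finite-sample validity and finite-sample FDR control under BH, for every $\pth\in[0,1)$ and every $K$ (Theorem~\ref{thm:main}). It has a randomized and a nonrandomized version.
\item We show that the guarantee costs no local asymptotic power. The ratio between the new p-value and the corresponding existing one tends to one, even far into the tail (Theorem~\ref{thm:power}). This also gives an asymptotic FDR guarantee for the unmodified Quantile, Fisher, and Sum p-values (Corollary~\ref{cor:old}).
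\item We show that these three p-values fail to be PRDS at every $\pth>0$, and that for the Quantile p-value the ratio ${\rm FDR}/\alpha$ is unbounded (Theorem~\ref{thm:negative}).
\end{itemize}

\noindent\textbf{Other related works:}
\citet{Bates} proved that individual conformal p-values are PRDS, and \citet{Marandon} extended this to adaptive scores. Apart from \citet{Vejling}, the closest work is that of \citet{Lee}, who prove PRDS for batch conformal p-values. In the present terms, their result covers the Quantile statistic at $\pth=0$. \citet{Magnani} use general rank tests and closed testing to bound the number of outliers within one test set. \citet{Fithian} obtain FDR control under dependence by recalibrating the BH thresholds conditionally, whereas we leave BH unchanged. Independence given a shared sample does not by itself ensure FDR control \citep{LiZhang}, and BH can fail for weighted conformal p-values \citep{Lim}.

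The construction draws on classical ideas. Replacing ranks by simulated order statistics is due to \citet{Bell}. Writing linear combinations of order statistics through independent exponentials goes back to \citet{Renyi} and \citet{Chernoff}. Positive dependence comes from a theorem of \citet{Efron} and enters through the dependency control condition of \citet{Blanchard}. Maximizing over plausible values of an unknown quantity is in the spirit of \citet{Berger}, and randomization is removed by the quantile device of \citet{Meinshausen}.

\section{Preliminaries}\label{sec:prelim}
\textbf{\textit{Notations:}}
Let $[n]=\{1,\dots,n\}$. The calibration set has size $n$, which is $n-\ell$ in \citet{Vejling}, and a test sample has size $m$. Put $\lambda_a=a/(n+1)$ and $m_0=(1-\pth)m$. We write $b$ and $B$ for the mass function and the cumulative distribution function (CDF) of ${\rm Bin}(m,1-\pth)$, and $\Phi$ for the standard normal CDF. P-values are allowed to exceed one.

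\subsection{Multiple testing}
Given p-values $u_1,\dots,u_K$, BH at level $\alpha$ rejects the $R$ smallest, where $R=\max\{j:u_{(j)}\le\alpha j/K\}$ and $\max\emptyset=0$ \citep{BH}. If $V$ of the $K_0$ true nulls are rejected, the false discovery proportion is $V/\max(R,1)$, and the FDR is its expectation. The p-values are PRDS if $\PP((u_1,\dots,u_K)\in A\mid u_k=t)$ is nondecreasing in $t$ for every true null $k$ and every increasing set $A$. For valid p-values, this implies ${\rm FDR}\le\alpha K_0/K$ \citep{BY}.

\subsection{Conformal outlier detection}
A score function $\hat s$ assigns low values to points that look like outliers. The conformal p-value of the $i$-th test point is
\[
\hat p_i=\frac{1+\#\{\text{calibration scores that are at most the $i$-th test score}\}}{n+1}.
\]

\begin{assumption}\label{ass}
The calibration set is an iid sample from $P_0$, and agent $k$ supplies an iid sample from $(1-\pi_k)P_0+\pi_kP_k$. These samples and $\hat s$ are mutually independent. Given $\hat s$, the score of a point from $P_0$ has a continuous CDF.
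\end{assumption}

For a single agent, let $\PP_*$ denote the following \emph{least favourable law}. The ordered calibration scores $C=(C_1,\dots,C_n)$ come from an iid uniform sample on $(0,1)$. Independently, $U_1,\dots,U_m$ are iid uniform and $N\sim{\rm Bin}(m,1-\pth)$. The test scores are the inliers $U_1,\dots,U_N$ and $m-N$ outliers equal to $0$. The \emph{exact p-value} of a statistic is its CDF under $\PP_*$, evaluated at the observed value.

The Storey and Quantile p-values of \citet{Vejling} are the exact p-values of
\[
S_a=\sum_{i=1}^m\ind[\hat p_i>\lambda_a]
\qquad\text{and}\qquad
T^{\rm quantile}=(n+1)\hat p_{(m-i_0)},
\]
for hyperparameters $a\in[n]$ and $0\le i_0<m$. Their Sum and Fisher p-values use $G(x)=x$ and, after rescaling, $G(x)=\log((n+1)x)/\log(n+1)$. They evaluate at $\sum_iG(\hat p_i)$ the CDF of\footnote{This is the general formula in their appendix. For the Fisher statistic it involves the upper tail of the chi-square distribution, where their main text displays the CDF.}
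\begin{equation}\label{eq:Xi}
\Xi=N\mu_G+\sqrt{1+N/n}\,\sum_{i=1}^N\big(G(U_i)-\mu_G\big),\qquad \mu_G=\EE\, G(U_1).
\end{equation}

\section{Proposed testing procedure}\label{sec:procedure}
Let $G$ be nondecreasing and nonconstant on $\{\lambda_1,\dots,\lambda_{n+1}\}$. Then $\sum_iG(\hat p_i)$ is an increasing affine function of
\[
T_g=\sum_{a=1}^ng_aS_a,\qquad g_a=\frac{G(\lambda_{a+1})-G(\lambda_a)}{G(1)-G(\lambda_1)}.
\]
We therefore work with arbitrary weights $g_a\ge0$, not all zero, and put $\mu=\sum_ag_a(1-\lambda_a)>0$.

The test treats separately the number of inliers and their positions among the calibration scores. The positions are assessed on a subsample of fixed size $r$, so that their relation to the calibration set does not depend on the number of inliers. Choose integers $1\le r\le\bar r\le m$ and a floor $\beta>0$ such that
\begin{equation}\label{eq:c}
c:=B(\bar r)-B(r-1)/\beta>0.
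\end{equation}
This is possible for every $m$ and every $\beta>\pth^m$, for instance with $r=1$ and $\bar r=m$.

Let $W_1<\dots<W_{n+r}$ be the order statistics of a simulated iid uniform sample. Given $r$ retained test points, let $q_1\le\dots\le q_r$ be their values of $(n+1)\hat p_i-1$. We assign the simulated values to the calibration points and the retained points according to their pooled ranks:
\[
X_a=W_{a+\#\{i:\,q_i<a\}}\quad(a\in[n]),\qquad Y_i=W_{i+q_i}\quad(i\in[r]).
\]
The position statistic is
\begin{equation}\label{eq:L}
L=r\sum_{a=1}^ng_a\lambda_a\log\frac{Y_{\lceil r\lambda_a\rceil}}{X_a}.
\end{equation}
When the retained points are an iid sample of inliers, $L$ is distributed as
\begin{equation}\label{eq:renyi}
\sum_{l=1}^nA_lE_l-\sum_{l=1}^rA'_lE'_l,\qquad
A_l=\frac rl\sum_{a\le l}g_a\lambda_a,\quad
A'_l=\frac rl\sum_{a:\lceil r\lambda_a\rceil\le l}g_a\lambda_a,
\end{equation}
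with independent standard exponentials $E_l,E'_l$ (see the proof of Lemma~\ref{lem:key}). Let $F_L$ be the CDF of \eqref{eq:renyi}, and put
\[
F(t)=\sum_{j=0}^mb(j)\,F_L\big(t-\mu(j-1)\big).
\]

\begin{procedure}\label{proc}
Carry out steps 1--3 for each agent, with independent randomization.
\begin{enumerate}
\item Compute the conformal p-values and simulate $W_1,\dots,W_{n+r}$.
\item For $j=r,\dots,\bar r$, sort the $j$ largest conformal p-values. Retain those whose positions lie in a uniformly random $r$-subset of $[j]$, and let $L_j$ be the resulting value of \eqref{eq:L}.
\item Compute the contamination p-value
\begin{equation}\label{eq:u}
\hat u=\max\Big\{\beta,\ \frac1c\,F\Big(\max_{r\le j\le\bar r}(L_j+\mu j)\Big)\Big\}.
\end{equation}
\item Apply BH to $\hat u_1,\dots,\hat u_K$, and acquire data from the agents that are not rejected.
\end{enumerate}
\end{procedure}

For $\gamma\in(0,1)$, the \emph{nonrandomized version} $\hat u^{(\gamma)}$ is $1/\gamma$ times the lower $\gamma$-quantile of $\hat u$ given the data.

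\medskip\noindent\textbf{Complexity:}
After sorting, each $L_j$ takes $O(n+m)$ operations. The function $F$ does not depend on the data and can be tabulated once from the characteristic function of \eqref{eq:renyi}.

\medskip\noindent\textbf{Limitations:}
The FDR guarantee concerns the ordinary BH procedure, not Storey's adaptive version. It needs a score fitted on separate data, as does the guarantee for the existing Storey p-value (Remark~\ref{rem:adaptive}). The power comparison is asymptotic, and we report no numerical experiments.

\section{Main results}\label{sec:results}
We begin with the finite-sample guarantee.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, with any $n,K\ge1$, any $\pth\in[0,1)$, and any outlier distributions. Let $\hat u_1,\dots,\hat u_K$ be given by \eqref{eq:u}, where the sample size, the weights, and the parameters satisfying \eqref{eq:c} may differ between agents. Then:
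\begin{enumerate}
\item[(i)] under $H_0^k$, $\PP(\hat u_k\le t)\le t$ for all $t>0$;
\item[(ii)] BH at any level $\alpha$ satisfies ${\rm FDR}\le\alpha K_0/K$.
\end{enumerate}
The same holds for the nonrandomized versions. Part (i) also holds for scores that are fitted symmetrically in the calibration and test points and have no ties.
\end{theorem}
\begin{proof}
See Section~\ref{app:finite}.
\end{proof}

\begin{remark}
The BH threshold faced by one agent increases with the calibration scores. By \eqref{eq:renyi} and Efron's theorem, these scores decrease stochastically with $L$. Since the subsample size is fixed, the number of inliers acts as independent noise added to $L$. After interpolation this noise has a log-concave CDF, which preserves enough monotonicity for BH. The maximum over $j$ accounts for not knowing which points are inliers.
\end{remark}

To compare powers, fix $\pth\in[0,1)$ and let $n\to\infty$ with $m/n$ bounded away from $0$ and $\infty$. The weights $g$ sum to one and may depend on $n$. Define
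\[
\sigma^2=\sum_{a,a'}g_ag_{a'}\big(\min(\lambda_a,\lambda_{a'})-\lambda_a\lambda_{a'}\big),\qquad
v^2=m_0\pth\mu^2+m_0(1+m_0/n)\sigma^2 .
\]
We assume that $v\ge\sqrt n/\log^2n$ for large $n$. Here $\sigma^2$ is the variance of $G(\hat p)/(G(1)-G(\lambda_1))$ for an inlier. The condition therefore holds for every fixed bounded $G$ that is nonconstant on $(0,1)$, for the Storey statistic with $\lambda_a$ bounded away from $0$ and $1$, and for the Fisher statistic, where $\sigma\sim1/\log n$. Take
\begin{equation}\label{eq:tuning}
\kappa=n^{1/8},\quad \beta=e^{-\kappa},\quad \Delta=\sqrt{m\kappa},\quad
r=\lceil m_0-\Delta\rceil,\quad \bar r=\min(m,\lfloor m_0+\Delta\rfloor),\quad \eta=n^{-7/24}.
\end{equation}
We also move the extreme weights slightly inwards. Let $a^*$ be the index nearest to $a$ with $\lambda_{a^*}\in[\eta,1-\eta]$, and set
\[
\tilde g_l=\sum_{a:\,a^*=l}g_a\,\frac{1-\lambda_a}{1-\lambda_l}.
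\]
The weights $g$ and $\tilde g$ have the same $\mu$.

\begin{theorem}\label{thm:power}
In this setting, let $\hat u$ use the weights $\tilde g$ and the parameters \eqref{eq:tuning}. Let $u$ be one of the following:
\begin{enumerate}
\item[(a)] the exact p-value of $T_g$, which includes the existing Storey p-value;
\item[(b)] the existing Sum or Fisher p-value, with $g$ the corresponding weights;
\item[(c)] the existing Quantile p-value with $i_0/m\to\theta\in(0,1-\pth)$, with $g$ the unit weight at $a=\lfloor(n+1)(1-i_0/m_0)\rfloor$.
\end{enumerate}
Then there is a sequence $\epsilon_n\to0$ such that
\[
\PP_*\Big(\Big|\frac{\hat u}{\max(u,\beta)}-1\Big|>\epsilon_n\Big)=O(\beta^2).
\]
The probability also tends to zero under all laws $\mathbb Q_n$ of the unordered conformal p-values that satisfy $\EE_*[(d\mathbb Q_n/d\PP_*)^2]\le\exp(n^{1/8})$.
\end{theorem}
\begin{proof}
See Section~\ref{app:power}.
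\end{proof}

\begin{remark}
For $\pth>0$, the laws $\mathbb Q_n$ include outliers that score below all inliers, with $\pi=\pth+h/\sqrt m$ and $h^2\le\pth(1-\pth)n^{1/8}$. This covers fixed $h$, and also $h$ of order $\sqrt{\log K}$ whenever $\log K=o(n^{1/8})$.
\end{remark}

The two theorems together give a guarantee for the existing p-values. The modified p-value below is within a factor $1+o(1)$ of $\max(u,\beta)$ on \emph{every} data set.

\begin{corollary}\label{cor:old}
Let $u$ be as in Theorem~\ref{thm:power}. There is a sequence $\rho_n\to1$, not depending on $K$, $\alpha$, or the distributions, such that the following holds under Assumption~\ref{ass} for large $n$. The p-values $\rho_n\max(u_k,\beta)$ satisfy (i) and (ii) of Theorem~\ref{thm:main}, and BH applied to the unmodified $u_1,\dots,u_K$ satisfies
\[
{\rm FDR}\le\rho_n\,\alpha K_0/K\qquad\text{whenever }K\le\alpha\exp(n^{1/8}).
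\]
\end{corollary}
\begin{proof}
See Section~\ref{app:power}.
\end{proof}

We do not claim that the exponent $1/8$ is sharp. However, the last result shows that some bound on $K$ is necessary in the corollary, and that PRDS cannot deliver the guarantee.

\begin{theorem}\label{thm:negative}
Let $\pth\in(0,1)$. There are models satisfying Assumption~\ref{ass} with the following properties.
\begin{enumerate}
\item[(i)] For every $n\ge2$, $m\ge1$, and $i_0$, none of the existing Quantile, Fisher, and Sum p-values is PRDS, already for $K=2$.
\item[(ii)] Let $\theta\in(0,1-\pth)$, $m=\lfloor\pth n/(2(1-\pth-\theta))\rfloor$, and $i_0=\lfloor\theta m\rfloor$. For every $\alpha\le1/2$, with $K=e^{O(n)}$ agents, BH applied to the existing Quantile p-values has
\[
\liminf_{n\to\infty}{\rm FDR}\ge c_0\,\alpha\sqrt{\log(1/\alpha)},
\]
where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}
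\begin{proof}
See Section~\ref{app:negative}.
\end{proof}

\noindent\textbf{Selecting the test:}
Since all weights are covered by Theorem~\ref{thm:main}, they can be chosen for power alone. A floor $\beta\le\alpha/K$ never changes a BH decision. For a small $\varepsilon$ with $\pth^m\le\varepsilon\beta$, one can take the largest $r$ with $B(r-1)\le\varepsilon\beta$ and the smallest $\bar r$ with $B(\bar r)\ge1-\varepsilon$, which gives $c\ge1-2\varepsilon$.

\section{Conclusion}
Every nondecreasing combination function yields a conformal data contamination test with finite-sample validity and FDR control. For the Storey, Quantile, Fisher, and Sum statistics, among many others, this costs no local asymptotic power. The existing Quantile, Fisher, and Sum p-values are not PRDS at positive thresholds, yet they control the FDR asymptotically for a very large number of agents. The largest such number, and guarantees for Storey's adaptive BH procedure, remain open.

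\appendix
\section{Theoretical details and proofs}

\subsection{Finite-sample validity and multiple testing}\label{app:finite}
The following property is a form of the dependency control condition of \citet{Blanchard}, adapted to a shared calibration set.

\begin{definition}
A \emph{rule} is a positive function of one agent's conformal p-values and of independent randomization that is symmetric and nondecreasing in the conformal p-values. A \emph{threshold} is a measurable, coordinatewise nondecreasing function $\tau$ of $C$ that takes finitely many values in $(0,\infty)$. A rule $u$ is \emph{stable} if $\EE_*[\ind[u\le\tau]/\tau]\le1$ for every threshold $\tau$.
\end{definition}

\begin{lemma}\label{lem:stable}
Stable rules satisfy (i) and (ii) of Theorem~\ref{thm:main}, and they satisfy (i) for symmetrically fitted scores without ties.
\end{lemma}
\begin{proof}
Under $H_0^k$, the distribution of agent $k$ can be written as $(1-\pth)P_0+\pth P_k'$ for some $P_k'$. Call the draws from the first component inliers. Replace the conformal p-values of all other draws by $\lambda_1$, and let $\bar u_k\le u_k$ be the resulting value of the rule. Given which points are inliers, the relative order of the calibration and inlier scores is uniformly random. This is also true for symmetrically fitted scores. The modified conformal p-values therefore have the same law as under $\PP_*$, up to order, and a constant threshold gives (i).

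For (ii), condition on $\hat s$, and let $F_0$ be the CDF of an inlier score. Write the calibration and inlier scores as images of uniform variables under the strictly increasing map $F_0^{-1}$. Then $(C,\bar u_k)$ has its $\PP_*$-law and is independent of the data and randomization of the other agents.

Let $R_k\ge1$ be the number of BH rejections when $u_k$ is replaced by $0$. If $k$ is rejected, then $R=R_k$ and $u_k\le\tau_k:=\alpha R_k/K$. Fix the data and randomization of the other agents. Raising $C$ cannot increase their conformal p-values, and so cannot decrease $R_k$. Hence $\tau_k$ is a threshold, and
\[
{\rm FDR}\le\frac\alpha K\sum_{k\text{ null}}\EE\Big[\frac{\ind[\bar u_k\le\tau_k]}{\tau_k}\Big]\le\frac{\alpha K_0}K.\qedhere
\]
\end{proof}

We use the theorem of \citet{Efron}: if finitely many independent real variables have log-concave densities, then the conditional expectation of a bounded, measurable, coordinatewise nondecreasing function of them, given their sum, is nondecreasing in that sum.

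\begin{lemma}\label{lem:key}
Let $L$ be computed from $C$ and from $r$ retained scores that are iid uniform and independent of $C$. Let $N'\sim{\rm Bin}(m,1-\pth)$ be independent of $(C,L)$. Then $L$ has CDF $F_L$, and for every threshold $\tau$,
\[
\EE\big[\ind[F(L+\mu N')\le\tau]/\tau\big]\le1.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: monotonicity in $L$.}
Let $\zeta_1<\dots<\zeta_{n+r}$ be the pooled calibration and retained scores. The interleaving of the two samples is uniformly random and independent of $(\zeta,W)$. Hence $X$ and $Y$ are distributed as the order statistics of two independent uniform samples, $(X,Y)$ is independent of $\zeta$, and
\begin{equation}\label{eq:Crep}
C_a=\zeta_{a+\#\{i:\,Y_i<X_a\}}.
\end{equation}
By the representation of \citet{Renyi},
\[
-\log X_a=\sum_{l=a}^n\frac{E_l}l,\qquad-\log Y_i=\sum_{l=i}^r\frac{E'_l}l,
\]
with independent standard exponentials. Substitution in \eqref{eq:L} gives \eqref{eq:renyi}.

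For fixed $\zeta$, \eqref{eq:Crep} is nondecreasing in $X$ and nonincreasing in $Y$. So, for each $t$, the indicator $\ind[\tau\le t]$ is nondecreasing in $(E,-E')$. Integrate out $\zeta$ and the exponentials with zero coefficient in \eqref{eq:renyi}. Efron's theorem, applied to the remaining terms $A_lE_l$ and $-A'_lE'_l$, shows that $\varphi_t(x)=\PP(\tau\le t\mid L=x)$ is nondecreasing in $x$.

\emph{Step 2: adding the number of inliers.}
If $\pth>0$, let $\tilde B$ vanish on $(-\infty,0)$, interpolate $B(0),\dots,B(m)$ log-linearly, and equal $1$ on $[m,\infty)$. The sequence $B$ is log-concave, since it consists of partial sums of a log-concave sequence. Thus $\tilde B$ is a log-concave CDF. If $\pth=0$, take $\tilde B=\ind_{[m,\infty)}$. Let $\xi$ have CDF $\tilde B$ and be independent of $(C,L)$. We may take $N'=\lceil\xi\rceil$.

The CDF $\tilde F$ of $L+\mu\xi$ is continuous and strictly increasing, because $A_n,A'_r>0$. Since $N'-1\le\xi\le N'$, we have $F\ge\tilde F$ and
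\[
F(L+\mu N')\ge\tilde F(L+\mu\xi)=:\bar U,
\]
where $\bar U$ is uniform. Moreover,
\begin{equation}\label{eq:tail}
\PP(\tau\le t\mid L+\mu\xi\le y)=\frac{\EE[\varphi_t(L)\tilde B((y-L)/\mu)]}{\EE[\tilde B((y-L)/\mu)]}.
\end{equation}
For $y<y'$, log-concavity makes $\tilde B((y-x)/\mu)/\tilde B((y'-x)/\mu)$ nonincreasing in $x$ wherever the denominator is positive. Reweighting a law on $\mathbb R$ by a nonincreasing function cannot increase the mean of $\varphi_t$. So \eqref{eq:tail} is nondecreasing in $y$, and $\PP(\tau\le t\mid\bar U\le w)$ is nondecreasing in $w>0$.

\emph{Step 3: telescoping.}
We finish with the argument of \citet{Blanchard}. Let $t_1<\dots<t_M$ be the values of $\tau$. Put $f_0=0$ and $f_i=\PP(\tau\le t_i\mid\bar U\le t_i)$. By Step 2,
\[
\EE\Big[\frac{\ind[\bar U\le\tau]}\tau\Big]\le\sum_{i=1}^M\PP(\tau=t_i\mid\bar U\le t_i)\le\sum_{i=1}^M(f_i-f_{i-1})=1.\qedhere
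\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the randomization. Raising a conformal p-value cannot decrease any $q_i$, so it cannot decrease $Y$ or increase $X$. Hence $\hat u$ is a rule, and by Lemma~\ref{lem:stable} it suffices to prove stability.

Work under $\PP_*$. Put $J=N$ if $N\le\bar r$. Otherwise, draw $J$ independently from the law of $N$ given $N\le\bar r$. Then $J\le N$, and $\PP(J=j)=b(j)/B(\bar r)$ for $j\le\bar r$.

For $r\le j\le\bar r$, define $\bar L_j$ like $L_j$, with the same randomization, but with $U_1,\dots,U_j$ in place of the $j$ largest test scores. On $\{J=j\}$, all of $U_1,\dots,U_j$ are test scores. After sorting, they are dominated position by position by the $j$ largest, so $\bar L_j\le L_j$. A random $r$-subset of $U_1,\dots,U_j$ is an iid uniform sample. Therefore $(C,\bar L_j)$ has, for every $j$, the law of $(C,L)$ in Lemma~\ref{lem:key}, and it is independent of $J$.

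On $\{J<r\}$ we use only $\hat u\ge\beta$. Applying Lemma~\ref{lem:key} to the threshold $c\tau$ gives
\[
\EE_*\Big[\frac{\ind[\hat u\le\tau]}\tau\Big]
\le\frac1{B(\bar r)}\bigg\{\frac{B(r-1)}\beta+\sum_{j=r}^{\bar r}b(j)\,\EE\Big[\frac{\ind[F(L+\mu j)\le c\tau]}\tau\Big]\bigg\}
\le\frac{B(r-1)/\beta+c}{B(\bar r)}=1.
\]

Quantiles preserve monotonicity, so $\hat u^{(\gamma)}$ is also a rule. If $\hat u^{(\gamma)}\le\tau$, then $\PP(\hat u\le\gamma\tau\mid\text{data})\ge\gamma$. Hence
\[
\EE_*\big[\ind[\hat u^{(\gamma)}\le\tau]/\tau\big]\le\EE_*\big[\ind[\hat u\le\gamma\tau]/(\gamma\tau)\big]\le1.\qedhere
\]
\end{proof}

\subsection{Comparison with the existing p-values}\label{app:power}
We work under $\PP_*$ with $n$ large. An event is \emph{negligible} if its probability is $O(\beta^2)$. Implied constants are uniform in the indices $a$ and $j$. Put $d=\sqrt{\Delta\kappa}$ and $D=n^{5/12}$. By \eqref{eq:tuning} and the lower bound on $v$,
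\begin{equation}\label{eq:rates}
\Delta^2/n=O(\kappa),\quad \kappa\le d\le D,\quad \kappa/\eta=\sqrt{n\eta\kappa}=D,\quad \Delta=o(n\eta),\quad D\sqrt\kappa=o(v).
\end{equation}
Also $(1-\lambda_a)/(1-\lambda_{a^*})\le2$, so $\sum_l\tilde g_l\le2$. The next lemma is an expansion of the type introduced by \citet{Bahadur}.

\begin{lemma}\label{lem:expansion}
Outside a negligible event, $r\le N\le\bar r$ and $L_j+\mu j=T_g+O(D)$ for all $r\le j\le\bar r$. In case (c), also $i_0+(m_0/n)(T^{\rm quantile}-a)=T_g+O(D)$.
\end{lemma}
\begin{proof}
The following three statements hold outside a negligible event.
\begin{enumerate}
\item[(E1)] $|N-m_0|\le\Delta$. This is Hoeffding's inequality.
\item[(E2)] For the calibration scores, for the inliers, and for $W$, every interval $I\subset[0,1]$ contains $M|I|+O(\sqrt{n|I|\kappa}+\kappa)$ points, where $M$ is the size of that sample. For each interval whose endpoints are multiples of $1/n$, Bernstein's inequality gives this with failure probability $2\beta^3$, conditionally on $N$. Take a union bound, and bracket any other interval between two such intervals.
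\item[(E3)] For every $j$, every block of $M$ consecutive positions in $[j]$ contains $Mr/j+O(d)$ retained positions. Indeed, $j-r\le2\Delta$ positions are discarded. By the inequality of \citet{Hoeffding} for sampling without replacement, the number discarded from a block deviates from its mean by more than $\sqrt3\,d$ with probability at most $2\beta^3$. There are at most $m^3$ choices of $j$ and block.
\end{enumerate}
Assume (E1)--(E3). The error in (E2) is always $O(\Delta)$. It is $O(D)$ if $|I|=O(\eta)$, and $O(d)$ if $|I|=O(\Delta/n)$. In particular, $C_a=\lambda_a+O(\Delta/n)$ for all $a$. Recall that $S_a$ is the number of inliers above $C_a$.

\emph{Extreme indices.}
Suppose $\min(\lambda_a,1-\lambda_a)\le2\eta$. Apply (E2) to the shorter of $[0,C_a]$ and $[C_a,1]$, first for the calibration scores and then for the inliers. This gives $S_a=N(1-\lambda_a)+O(D)$. If $a\ne a^*$, this applies to both $a$ and $a^*$, so $S_a=S_{a^*}(1-\lambda_a)/(1-\lambda_{a^*})+O(D)$. Hence
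\begin{equation}\label{eq:edge}
T_g=T_{\tilde g}+O(D).
\end{equation}

\emph{Central indices.}
Fix $j$, and fix $a$ with $\lambda_a\in[\eta,1-\eta]$. There are $N(1-\eta/2)+O(\Delta)<r$ inliers in $[\eta/2,1]$, so all of them are among the $j$ largest test scores. Since $rN/j=r+O(\Delta)$, (E2) and (E3) show that an interval $I\subset[\eta/2,1]$ contains $r|I|+O(\Delta)$ retained scores. The error improves to $O(d)$ if $|I|=O(\Delta/n)$.

Let $x=C_a$, and let $y$ be the $\lceil r\lambda_a\rceil$-th smallest retained score. Both equal $\lambda_a+O(\Delta/n)$. There are $(r/j)S_a+O(d)$ retained scores above $x$, and $r(1-\lambda_a)+O(1)$ above $y$. Subtracting gives
\begin{equation}\label{eq:gap}
r(y-x)=\frac rj\big(S_a-j(1-\lambda_a)\big)+O(d)=S_a-j(1-\lambda_a)+O(d),
\end{equation}
where we used $S_a-j(1-\lambda_a)=O(\Delta)$ and $r/j=1+O(\Delta/n)$.

The pooled ranks of $x$ and $y$ are $(n+r)\lambda_a+O(\Delta)$, and their difference is $(n+r)(y-x)+O(d)$. By (E2) for $W$, both $X_a$ and $Y_{\lceil r\lambda_a\rceil}$ equal $\lambda_a+O(\Delta/n)$, and $Y_{\lceil r\lambda_a\rceil}-X_a=y-x+O(d/n)$. The mean value theorem, \eqref{eq:gap}, and \eqref{eq:rates} now give
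\[
r\lambda_a\log\frac{Y_{\lceil r\lambda_a\rceil}}{X_a}
=\big(r(y-x)+O(d)\big)\Big(1+O\Big(\frac\Delta{n\eta}\Big)\Big)
=S_a-j(1-\lambda_a)+O(D).
\]
Multiply by $\tilde g_a$, sum over $a$, and use \eqref{eq:edge} to obtain the first claim.

\emph{The Quantile statistic.}
In case (c), $T_g=S_a$ and $i_0=m_0(1-\lambda_a)+O(1)$. Let $y$ now be the $(i_0+1)$-th largest test score, which is an inlier. By (E1) and (E2), $y=\lambda_a+O(\Delta/n)$. Counting the inliers and the calibration scores between $C_a$ and $y$ gives
\[
S_a-i_0=m_0(y-C_a)+O(d),\qquad T^{\rm quantile}-a=n(y-C_a)+O(d).
\]
The second claim follows.
\end{proof}

We need Cram\'er's moderate deviation theorem in the following form \citep[Chapter~3]{Saulis}. Consider sums of independent centred variables $\xi_i$ with $\EE|\xi_i|^p\le p!\,M^{p-2}\Var\xi_i$ for all integers $p\ge3$ and a fixed $M$. If $s^2=\sum_i\Var\xi_i\to\infty$ and $z_0=o(s^{1/3})$, then $\PP(\sum_i\xi_i\le sz)=(1+o(1))\Phi(z)$ uniformly in $z\ge-z_0$.

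\begin{proof}[Proof of Theorem~\ref{thm:power}]
Call a sequence of random variables $\Theta$ \emph{nearly normal} if
\[
\PP(\Theta\le m_0\mu+vz)=(1+o(1))\Phi(z)+O(\beta^2)\qquad\text{uniformly in }z\in\mathbb R.
\]
The derivative of $\log\Phi$ is $O(\sqrt\kappa)$ on $[-4\sqrt\kappa,\infty)$, and $\Phi(-2\sqrt\kappa)\le\beta^2$. Thus, for $\delta=o(\kappa^{-1/2})$,
\begin{equation}\label{eq:shift}
\Phi(z+O(\delta))=(1+o(1))\Phi(z)+O(\beta^2)\qquad\text{uniformly in }z.
\end{equation}
This has two consequences.
\begin{enumerate}
\item[(N1)] A variable that is within $O(D)$ of a nearly normal variable, outside a negligible event, is nearly normal. This uses $D/v=o(\kappa^{-1/2})$.
\item[(N2)] A sum of independent variables whose centred versions satisfy the moment condition above is nearly normal if its mean is $m_0\mu+O(D)$ and its variance is $v^2(1+o(1/\kappa))$. For $|z|\le3\sqrt\kappa$ this follows from Cram\'er's theorem, as $\kappa^{3/2}=o(v)$. For other $z$ it follows by monotonicity.
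\end{enumerate}

\emph{The new p-value.}
Let $L$ have the law \eqref{eq:renyi} with weights $\tilde g$. The coefficients satisfy $A_l\le2r/(n+1)$ and $A'_l\le2$, so the moment condition holds. By R\'enyi's representation, $\log X_a$ and $\log Y_{\lceil r\lambda_a\rceil}$ both have mean $\log\lambda_a+O(1/a)$. Thus $\EE L=O(1)$. For $a\le a'$,
\[
\Cov(\log X_a,\log X_{a'})=\sum_{l=a'}^n\frac1{l^2}=\frac{1-\lambda_{a'}}{(n+1)\lambda_{a'}}+O\big((a')^{-2}\big).
\]
The last expression, with $r$ in place of $n+1$, also gives the covariance of the corresponding $\log Y$ terms. Hence $\Var L=r(1+r/n)\tilde\sigma^2+O(1)$, where $\tilde\sigma^2$ is defined like $\sigma^2$ with weights $\tilde g$.

The two weight vectors differ only where $\min(\lambda_a,1-\lambda_a)\le2\eta$, and the kernel in $\sigma^2$ is at most $2\eta$ if either index is of this kind. So $\tilde\sigma^2=\sigma^2+O(\eta)$. With $N'$ as in Lemma~\ref{lem:key},
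\[
\Var(L+\mu N')=v^2+O(n\eta)=v^2(1+o(1/\kappa)).
\]
By (N2), $L+\mu N'$ is nearly normal. So is $L+\mu(N'-1)$, whose CDF is $F$. Hoeffding's inequality gives $1\ge c\ge1-\beta^2-\beta$. Put $Z=(T_g-m_0\mu)/v$. By Lemma~\ref{lem:expansion} and \eqref{eq:shift}, outside a negligible event,
\begin{equation}\label{eq:newapprox}
\hat u=(1+o(1))\max\{\Phi(Z),\beta\}.
\end{equation}

\emph{The existing p-values.}
We show that, outside a negligible event,
\begin{equation}\label{eq:oldapprox}
u=(1+o(1))\Phi(Z)+O(\beta^2).
\end{equation}

Given $N=j\in[r,\bar r]$, the $j$ largest test scores are exactly the inliers, so $L_N$ has conditional CDF $F_L$. For other values of $N$, let $L_N$ be an independent draw from $F_L$. Then $L_N+\mu N$ is nearly normal, and so is $T_g$, by Lemma~\ref{lem:expansion} and (N1). This proves \eqref{eq:oldapprox} in case (a).

In case (c), $u$ is the exact p-value of $i_0+(m_0/n)(T^{\rm quantile}-a)$. This variable is $T_g+O(D)$ outside a negligible event, so (N1) and \eqref{eq:shift} give \eqref{eq:oldapprox}.

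In case (b), $\sum_iG(\hat p_i)=T_g+O(1)$. Comparing sums with integrals gives $\mu_G=\mu+O(1/n)$ and $\Var G(U_1)=\sigma^2+O(1/n)$ for both functions $G$. Outside a negligible event, the sum in \eqref{eq:Xi} is $O(\Delta)$ by Bernstein's inequality, and (E1) holds. Replacing $\sqrt{1+N/n}$ by $\sqrt{1+m_0/n}$ then changes $\Xi$ by $O(\kappa)$. The resulting variable is distributed as
\[
\sum_{i=1}^mI_i\Big(\mu_G+\sqrt{1+m_0/n}\,\big(G(U_i)-\mu_G\big)\Big),
\]
with independent $I_i\sim{\rm Bernoulli}(1-\pth)$. It has mean $m_0\mu+O(1)$ and variance $v^2+O(1)$. Each centred summand is the sum of two uncorrelated parts, which are bounded multiples of $I_i-\EE I_i$ and of $I_i(G(U_i)-\mu_G)$. Both parts satisfy the moment condition, since $G(U_i)-\mu_G$ is either bounded or a bounded multiple of a centred exponential. Their sum therefore satisfies it as well. By (N2) and (N1), $\Xi$ is nearly normal, which gives \eqref{eq:oldapprox}.

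The error terms in \eqref{eq:newapprox} and \eqref{eq:oldapprox} have deterministic bounds, so these two displays prove the claim under $\PP_*$. By the Cauchy--Schwarz inequality, a negligible event has probability $O(\sqrt\beta)$ under $\mathbb Q_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
The function $u'=\max(u,\beta)$ is a rule. Put
\[
\rho_n=1+\epsilon_n+\EE_*\big[\ind[\hat u>(1+\epsilon_n)u']/u'\big].
\]
By Theorem~\ref{thm:power}, $\rho_n=1+\epsilon_n+O(\beta)\to1$. For every threshold $\tau$,
\[
\frac{\ind[\rho_nu'\le\tau]}\tau\le\frac{\ind[\hat u\le(1+\epsilon_n)\tau/\rho_n]}\tau+\frac{\ind[\hat u>(1+\epsilon_n)u']}{\rho_nu'}.
\]
Since $\hat u$ is stable, the right-hand side has expectation at most one. So $\rho_nu'$ is stable, and Lemma~\ref{lem:stable} applies. If $\beta\le\alpha/K$, BH on the $u_k$ at level $\alpha$ makes the same rejections as BH on the $\rho_nu'_k$ at level $\rho_n\alpha$.
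\end{proof}

\subsection{Failure of positive dependence and of FDR control}\label{app:negative}
In the proof below, $P_0$ is uniform on $(0,1)$ and the score is the identity. Null agents have $\pi_k=\pth$ and outliers at $0$, as under $\PP_*$. An \emph{agent at $x$} is a non-null agent with $\pi_k=1$ and all scores equal to $x$. Ties among outliers play no role: spreading each point mass over a sufficiently short interval changes all probabilities arbitrarily little.

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
(i) Each of the three p-values is a strictly increasing function of its statistic. For the Quantile statistic, this is because every value has positive $\PP_*$-probability. For the other two, $\Xi$ given $N=m$ has a positive density on $[0,m]$, which contains all values of the statistic.

Let agent 1 be null and agent 2 be at $x$. Let $w_0<w_1$ be the two smallest values of the p-value $u_1$. Both have positive probabilities that do not depend on $x$. The event $\{C_2\le x\}$ says that the common conformal p-value of agent 2 is at least $\lambda_3$, so it is an increasing event in $u_2$.

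If agent 1 has no inliers, then $u_1=w_0$. On the other hand, $u_1=w_1$ requires a conformal p-value equal to $\lambda_2$, and hence an inlier below $C_2$. Thus
\[
\PP(C_2\le x,\,u_1=w_0)\ge\pth^m\,\PP(C_2\le x),\qquad
\PP(C_2\le x,\,u_1=w_1)\le mx\,\PP(C_2\le x).
\]
For small $x>0$ we get $\PP(C_2\le x\mid u_1=w_0)>\PP(C_2\le x\mid u_1=w_1)$, which contradicts PRDS.

(ii) Write $T$ for the Quantile statistic. We have $T\le t$ if and only if $S_t\le i_0$.

\emph{The smallest p-values.}
For a null agent, $\PP(T\le t\mid C)=h(C_t)$, where
\[
h(x)=\PP\big({\rm Bin}(m,(1-\pth)(1-x))\le i_0\big)=\sum_{j\le i_0}b(j)(1-x)^j\Big(1+\frac{1-\pth}{\pth}x\Big)^{m-j}.
\]
For $1\le j\le i_0$, we have $b(j-1)/b(j)\le\theta\pth/((1-\theta)(1-\pth))<1$. So the weights $b(j)/h(0)$ concentrate where $j/m\to\theta$. By the choice of $m$,
\[
h(y/n)/h(0)\to e^{y/2}\qquad\text{for each }y\ge0.
\]
The function $h$ is the ${\rm Beta}(m-i_0,i_0+1)$ CDF at $\pth+(1-\pth)x$, so it is increasing and log-concave. Comparing with $y=1$ gives $h(y/n)/h(0)\le e^{0.6(y+1)}$ on $[0,n]$ for large $n$. For fixed $t$, the density of $nC_t$ converges to the ${\rm Gamma}(t,1)$ density and is eventually bounded by $y^{t-1}e^{-0.9y}$. Let $w_t=\EE\,h(C_t)$ now denote the p-value at $T=t$. Dominated convergence gives $w_t/h(0)\to2^t$.

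\emph{The model.}
Let $H=\lfloor\log(1/\alpha)/\log(e/2)\rfloor$. Then $H\ge\log(1/\alpha)$, and $\alpha(e/2)^t\le1$ for $t\le H$. Let $K=\lceil n/h(0)\rceil$. Since $\pth^m\le h(0)\to0$, we have $K=e^{O(n)}$ and $K/n\to\infty$. Put $M_0=0$ and
\[
M_t=\lceil Kw_t/\alpha\rceil\sim n2^t/\alpha\qquad(1\le t\le H+1).
\]
For each $t\in[H]$, place $M_t-M_{t-1}$ agents at $x_t=2t/n$. The other $K-M_H\sim K$ agents are null. An agent at $x$ has $T\le t$ exactly when $C_t>x$.

For $t\in[H]$, let $\mathcal E_t$ be the event that exactly $t-1$ calibration scores are at most $x_t$ and that $C_l\le x_l$ for all $t<l\le H$. These events are disjoint, because on $\mathcal E_t$ the last $l\le H$ with $C_l>x_l$ is $t$.

\emph{False discoveries on $\mathcal E_t$.}
Exactly $M_t$ non-null agents have $T\le t$. As $w_t\le\alpha M_t/K$, BH rejects every agent with $T\le t$. Given $C$, the number of null agents with $T\le t$ is binomial with mean at least $(K-M_H)h(x_t)\sim ne^t$. It is therefore at least $(1-o(1))ne^t$, with conditional probability tending to one. If BH rejects no other agent, the false discovery proportion is then at least
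\[
\frac{e^t}{e^t+2^t/\alpha}-o(1)\ge\frac\alpha2\Big(\frac e2\Big)^t-o(1).
\]
Otherwise, let $l>t$ be the largest rejected value of $T$, and put $l'=\min(l,H+1)$. Then $R\ge M_{l'}$, and at most $M_{l'-1}$ non-null agents are rejected. The proportion is at least $1/2-o(1)$, so the same lower bound holds.

\emph{Summation.}
Let $\Pi$ be a Poisson process of rate one, and let $p_0=\PP(\Pi(2i)\ge i+1\text{ for all }i\ge1)$. Then $p_0>0$, since $\Pi(2i)-i$ is a random walk with positive drift. The counts of calibration scores below $x_1,\dots,x_H$ converge jointly to $\Pi(2),\dots,\Pi(2H)$. Independent increments and $t!\le e\,t^{t+1/2}e^{-t}$ give
\[
\lim_{n\to\infty}\PP(\mathcal E_t)\ge p_0\,\PP(\Pi(2t)=t-1)\ge\frac{p_0}{2e\sqrt t}\Big(\frac2e\Big)^t.
\]
Hence
\[
\liminf_{n\to\infty}{\rm FDR}\ge\frac{p_0\alpha}{4e}\sum_{t=1}^H\frac1{\sqrt t}\ge\frac{p_0}{4e}\,\alpha\sqrt{\log(1/\alpha)}.\qedhere
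\]
\end{proof}

\begin{remark}\label{rem:adaptive}
When $\pth>0$, the bound $\alpha K_0/K$ can fail for a score fitted on the test data, even for the existing Storey p-value. Take $K=2$, $\pi_1=\pth$, $\pi_2=1$, and $P_0,P_1,P_2$ with disjoint supports. The unordered pooled data reveal the number $N$ of inliers of agent 1. Let the score place the points from $P_1$ below all inliers. Let it place those from $P_2$ above all inliers if $B(N)\le\alpha/2$, and below them otherwise. Use the statistic $S_1$. As $n\to\infty$ with $m$ fixed, $u_1\to B(N)$ in probability, while $u_2$ tends to $1$ or to $\pth^m$ in the two cases. Letting $m\to\infty$ next makes $B(N)$ asymptotically uniform. The FDR then tends to $\alpha/2+\alpha/4$, which exceeds $\alpha K_0/K=\alpha/2$.
\end{remark}

\end{document}
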